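# Asymptotic Bayes risk of semi-supervised learning under a supervision budget: uncertain labels are optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds $n$ unlabeled points of a large dimensional Gaussian mixture. A supervisor, who knows the labels but not the points, may send any message of $nR$ nats. We compute the exact limit of the smallest classification risk over all messages and all learners. It is attained by a compressed form of independent uncertain labels, and a linear time learner comes arbitrarily close to it. To classify new data, every sample should receive the same confidence. We also solve the problem when the supervisor knows the true classifier, and determine when labels are a better message than a description of that classifier.

## I. Introduction

Semi-supervised learning relies on unlabeled data because supervision is scarce. That supervision can take many forms: a few exact labels, many unreliable ones, pairwise constraints, class proportions in bags, or a small pre-trained model.

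For Gaussian mixtures, optimal bounds are known once the form is fixed. Lelarge and Miolane [2] computed the Bayes risk for exact labels, and [3], [4] studied multi-task learning and message passing. Léger and Couillet [1] used the cavity argument of [3], which assumes replica symmetry, to treat uncertain labels. They found that a label of confidence $\varepsilon$ is worth roughly $\varepsilon^2$ exact labels. Formulas also exist for given structured priors [5], [6].

The trade-off of [1] between quantity and confidence raises a broader question: among all forms of supervision of a given size, which is best? This is a problem of coding with side information at the decoder [7], [8]. Such a viewpoint has been applied to parameters of fixed dimension [9] and to clustering by queries [10]. The classical single-letter formulas do not apply here, because the samples are coupled through a mean that cannot be estimated consistently. The message changes the quality of the very side information used to decode it. To our knowledge, no exact answer was known in this regime.

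This article has three objectives:

- Compute the optimal risk over all messages of a given size, without assuming replica symmetry.
- Show that the uncertain labels of [1], once compressed, reach this bound.
- Decide when it is better to send labels than parameters, a choice that arises in federated distillation [11].

Section II presents the model. Section III states the results, and Section IV proves them. Section V compares the bound with usual forms of supervision.

## II. Model and Main Objective

**Assumption 1 (On the data distribution).** The data matrix is $X=\mu y^\top+Z\in\mathbb R^{p\times n}$. Here $\mu\sim\mathcal N(0,\frac\lambda pI_p)$ with $\lambda>0$, the vector $y$ is uniform on $\{\pm1\}^n$, and $Z$ has i.i.d. standard Gaussian entries. These three variables are independent.

**Assumption 2 (Growth rate).** As $n\to\infty$, $n/p\to c\in(0,\infty)$.

**Assumption 3 (On the supervision).** The learner receives $X$ and a message $M$ taking at most $e^{nR}$ values. The supervisor is either

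- an *annotator*, for whom $M$ is any function of $y$, or
- a *teacher*, for whom $M$ is any function of $(\mu,y)$.

Supervisor and learner know $\lambda$ and may share an independent random seed.

The learner outputs labels $\hat y_i$ for the training points and a classifier for a new point of the same mixture. Given $\alpha\in[0,1]$, our objective is the limit of
$$\rho_n(R)=\inf\Big\{\alpha\,\mathbb P(\text{the new point is misclassified})+\frac{1-\alpha}n\sum_{i}\mathbb P(\hat y_i\ne y_i)\Big\},$$
where the infimum runs over all supervisors of the given type and all learners.

The answer involves a scalar channel. Let $S=\pm1$ have mean $\varepsilon$ and be observed through $\sqrt s\,S+g$, with $g\sim\mathcal N(0,1)$. We call $s$ the SNR. Denote by

- $1-F_\varepsilon(s)$ the minimal mean square error (MMSE) of $S$,
- $D_\varepsilon(s)$ its minimal error probability,
- $H_\varepsilon(s)$ its conditional entropy, in nats.

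These functions are continuous in $(\varepsilon,s)$ and even in $\varepsilon$. We write $F=F_0$, and $D_0(s)=\mathcal Q(\sqrt s)$ with $\mathcal Q$ the Gaussian tail. For a probability measure $\nu$ on $[0,1]$, let $F_\nu,D_\nu,H_\nu$ be the averages over $\varepsilon\sim\nu$. Define the mutually inverse functions
$$\kappa(u)=\frac{\lambda^2cu}{1+\lambda cu},\qquad V(s)=\frac1c\Big(\frac1{\lambda-s}-\frac1\lambda\Big),$$
with $V(s)=+\infty$ for $s\ge\lambda$.

For independent uncertain labels whose confidences have law $\nu$, the risk found in [1] is $\mathcal Q(\sqrt{q_u})$, where $q_u=\kappa(q_v)$ and $q_v=F_\nu(q_u)$. We also allow a *hint* $\sqrt{nr}\,\mu+\mathcal N(0,I_p)$ of strength $r\ge0$, which acts as $nr$ additional labeled points. Accordingly, let $q(\nu,r)$ be the largest solution in $[0,\lambda)$ of
$$V(q)=F_\nu(q)+r.\tag{1}$$
The unsupervised overlap is $q_0=q(\delta_0,0)$.

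## III. Main Results

With $q=q(\nu,r)$, define the *cost*
$$J(\nu,r)=\frac12\int_0^q(V-F)_+\,ds+H_0(q)-H_\nu(q)+\frac r2(\lambda-q).\tag{2}$$

**Theorem 1.** *For all $R>0$ and $\alpha\in[0,1]$,*
$$\lim_{n\to\infty}\rho_n(R)=\min_{J(\nu,r)\le R}\Big\{\alpha\,\mathcal Q\big(\sqrt{q(\nu,r)}\big)+(1-\alpha)\,D_\nu\big(q(\nu,r)\big)\Big\},\tag{3}$$
*where $r=0$ for an annotator and $r\ge0$ is free for a teacher.*

*For every $\delta>0$, this value is reached within $\delta$ by a supervisor who encodes bags of bounded size separately and a learner who uses $O(np)$ operations.*

No joint encoding of the labels therefore beats compressed independent uncertain labels, whatever the weights given to the two errors.

**Remark 1.** For an annotator, the cost is an area:
$$J(\nu,0)=\frac12\int_{q_0}^\infty\min\{V-F,\;F_\nu-F\}\,ds.\tag{4}$$
Half the whole area between $F$ and $F_\nu$ is the mutual information between a label and its uncertain version. Only the part lying under $V$ has to be paid for. The unlabeled data provide the rest.

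For new data, the minimizer is explicit. Let $R_c=J(\delta_1,0)$ and $\Theta(s)=(1-F(s))/F'(s)$.

**Theorem 2.** *Let $\alpha=1$ and $R>0$. Every minimizer of (3) gives all samples the same confidence: $\nu=\delta_\varepsilon$.*

1. *For an annotator with $R<R_c$, $\varepsilon$ is the unique solution of $J(\delta_\varepsilon,0)=R$. The fully supervised risk $\mathcal Q(\sqrt{\kappa(1)})$ is reached if and only if $R\ge R_c$.*
2. *For a teacher with optimal overlap $q$, one has $\varepsilon>0$ if and only if $\lambda-q>\Theta(q)$. Moreover $1\le\Theta\le2$.*

**Remark 2.** The quantity $\lambda-q$ is the learner's remaining squared error on $\mu$. When it is at most $1$, the teacher should only describe $\mu$. When it exceeds $2$, part or all of the budget should go to labels.

## IV. Proofs

For the lower bound, we read off a pair $(\nu,r)$ from leave-one-out posteriors and show that the message costs at least $J(\nu,r)$. This combines the I-MMSE relation [12], the method of a small added channel [13], and an area argument in the spirit of [14]. The upper bound uses curve matching, as in coded message passing [15].

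### A. The scalar channel

**Lemma 1.**

*(a) $F_\varepsilon(s)$ is strictly increasing in $\varepsilon\in[0,1]$. Also $0\le F_\varepsilon'\le1$, the ratio $F_\varepsilon(s)/s$ is nonincreasing, and $H_\varepsilon(s)=\frac12\int_s^\infty(1-F_\varepsilon)$.*

*(b) $F_\nu+r-V$ is positive on $(0,q(\nu,r))$ and negative on $(q(\nu,r),\lambda)$. The maps $q$ and $J$ are continuous for weak convergence of $\nu$, and $J\to\infty$ uniformly in $\nu$ as $r\to\infty$. Moreover,*
$$\begin{aligned}J(\nu,r)-H_0(\lambda)+H_\nu(\lambda)&=\frac12\int_0^\lambda\big[(V-F)_+-(V-F_\nu-r)_+\big]ds\\&=\frac12\int_0^\infty\big[q(\nu,r+\tau)-q(\delta_0,\tau)\big]d\tau.\end{aligned}\tag{5}$$

*(c) For fixed $s>0$, $H_\varepsilon(s)$ is a strictly concave function of $F_\varepsilon(s)$.*

*Proof.* (a) Write $\varepsilon=\tanh a$. The posterior mean of $S$ is $\tanh h$, where $h=a+sS+\sqrt s\,g$. With $\varphi_s$ the $\mathcal N(0,s)$ density, $h$ has density
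$$e^{-s/2}\,\varphi_s(h-a)\,\frac{\cosh h}{\cosh a}.\tag{6}$$
The derivative of the MMSE is minus the mean squared posterior variance. Hence
$$1-F_\varepsilon(s)=\frac{\mathbb E\operatorname{sech}(a+\sqrt s g)}{e^{s/2}\cosh a},\qquad F_\varepsilon'(s)=\frac{\mathbb E\operatorname{sech}^3(a+\sqrt s g)}{e^{s/2}\cosh a}.\tag{7}$$
Both decrease strictly in $a\ge0$, because a convolution of even unimodal functions is even and unimodal. Also $F'$ decreases in $s$, and $F(0)=0$. Thus $sF'_\varepsilon\le sF'\le F\le F_\varepsilon$, so the ratio is nonincreasing. The formula for $H_\varepsilon$ is the I-MMSE relation.

(b) The ratio $(F_\nu+r)/s$ is nonincreasing, while $V/s$ increases strictly to infinity. This gives the signs, and continuity follows. As $r\to\infty$ we have $q\to\lambda$, and $\int_0^\lambda V=\infty$.

Splitting the integrals at $q$ gives (4) and the first line of (5). For $s\in(0,\lambda)$, the condition $q(\delta_0,\tau)<s\le q(\nu,r+\tau)$ means $(V-F_\nu)(s)-r\le\tau<(V-F)(s)$. Fubini's theorem gives the second line.

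(c) We use total positivity [16]. By (6), the density of $|h|$ is $\cosh(a|h|/s)$ times positive functions of $a$ and of $|h|$. Take $0\le a_1<a_2<a_3$ and $0<h_1<h_2<h_3$. Expand $\cosh$ as a power series and apply the Cauchy–Binet formula. This writes $\det[\cosh(a_ih_j/s)]$ as a positive combination of products of generalized Vandermonde determinants, so it is positive.

A sign with mean $T$ has entropy $\log2-\psi(T^2)$, where $\psi(x)=\sum_{k\ge1}x^k/(2k(2k-1))$ is strictly convex. So the determinant with rows $(1,\tanh^2h_j,\psi(\tanh^2h_j))$ is positive too. By Andréief's identity, so is the determinant with rows $(1,F_{\varepsilon_i}(s),\log2-H_{\varepsilon_i}(s))$. This is strict concavity, and it extends to $\varepsilon=1$ by continuity. ∎

### B. A cavity lemma

The second moment computation below is adapted from [3].

**Lemma 2.** *Let a scalar $S$, a vector $w$ and data $\mathcal D$ depend on $n$, with $\mathbb ES^4$ and $\mathbb E|w|^4$ bounded. Let $x=Sw+z$, with $z$ an independent standard Gaussian vector. Suppose that $w\cdot w'\to a$ in probability, for a constant $a$ and two independent posterior draws given $(\mathcal D,x)$, or given $\mathcal D$.*

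*Then the MMSEs of $S$ given $(\mathcal D,x)$ and given $(\mathcal D,\sqrt aS+g)$ differ by $o(1)$. If $S=\pm1$, so do the minimal error probabilities.*

*Proof.* Let $\langle\cdot\rangle$ be the posterior given $\mathcal D$. Put $L_m(x)=e^{m\cdot x-|m|^2/2}$, and let $\mathbb E_0$ integrate over a standard Gaussian $x$.

After averaging over $x$, the law of two draws given $(\mathcal D,x)$ has a density with respect to the law of two draws given $\mathcal D$. By Cauchy–Schwarz, this density is
$$\mathbb E_0\frac{L_{Sw}L_{S'w'}}{\langle L_{Sw}\rangle}\ge\Big(\mathbb E_0\sqrt{L_{Sw}L_{S'w'}}\Big)^2=e^{-|Sw-S'w'|^2/4}.$$
Since $|Sw|$ is tight, in both cases $w\cdot w'\to a$ for draws given $\mathcal D$. The convergence holds in $L^1$ by uniform integrability. With $m=\langle w\rangle$, conditioning shows that $w\cdot m$ and $|m|^2$ also tend to $a$.

Let $\chi$ indicate that $|S|,|w|,|m|\le B$. For $j=0,1$, bounded convergence gives
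$$\begin{aligned}&\mathbb E\,\mathbb E_0\big\langle\chi S^j(L_{Sw}-L_{Sm})\big\rangle^2\\&\quad=\mathbb E\big\langle\chi\chi'(SS')^j\big(e^{SS'w\cdot w'}-e^{SS'w\cdot m}-e^{SS'm\cdot w'}+e^{SS'|m|^2}\big)\big\rangle\to0.\end{aligned}$$
Removing $\chi$ costs at most $2\mathbb E[(1-\chi)|S|^j]$ in $L^1$, which is uniformly small for large $B$. Hence, uniformly over $|\phi|\le1$,
$$\mathbb E[S^j\phi(\mathcal D,Sw+z)]-\mathbb E[S^j\phi(\mathcal D,Sm+z)]\to0.$$
Bounded estimators thus have the same asymptotic risks in the two models. Clipping a posterior mean at level $B$ costs $O(B^{-2})$, so the optimal risks agree.

In the second model, $(\mathcal D,|m|S+g)$ is sufficient. Replacing $|m|$ by $\sqrt a$ changes its joint law with $S$ by $o(1)$ in total variation. ∎

### C. Reduction to a prior with concentrated overlaps

Let $U$ be the law of $(\mu,y)$ in Assumption 1. For any prior $P$ on $(\mu,y)$, add to $X$ the observations
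$$Y_t=ty+B_t,\qquad W_\tau=\tau\sqrt n\,\mu+B'_\tau,$$
where $B,B'$ are independent Brownian motions. Their likelihood ratio against pure noise, up to times $(t,\tau)$, is
$$\Lambda^P_{t,\tau}=\int\exp\Big(\mu^\top Xy+Y_t\cdot y+\sqrt n\,W_\tau\cdot\mu-\tfrac n2\big[t+(1+\tau)|\mu|^2\big]\Big)dP.$$
Call a sequence of priors $P$ *regular* if, under $P$,

- $\mathbb E|\log\Lambda^P_{t,\tau}-\mathbb E\log\Lambda^P_{t,\tau}|=o(n)$ for all rational $t,\tau\ge0$;
- $\mathbb E\big||\mu|^2-\lambda\big|\to0$ and $\mathbb E\,p\sum_k\mu_k^4=O(1)$.

The last condition also bounds $\mathbb E|\mu|^4$. Conditioning on an arbitrary message need not give a regular prior, but $o(n)$ further nats suffice.

**Lemma 3.** *The prior $U$ is regular. For any sequence of schemes of rate $R$ and risks $\rho_n'$, there are events $E$ such that $P=U(\cdot\mid E)$ is regular and*

1. *$-\log U(E)\le nR+o(n)$;*
2. *$\mathbb E_P\log\Lambda^U_{t,\tau}=\mathbb E_U\log\Lambda^U_{t,\tau}+o(n)$ for all rational $t,\tau$;*
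3. *under $P$, some learner using $X$ alone has risk at most $\rho'_n+o(1)$.*

*For an annotator, $E$ depends only on $y$.*

*Proof.* Fix a seed that does not increase the risk. Let $\omega$ be what the supervisor knows, namely $y$ or $(\mu,y)$. Let $A$ be the level set of the message containing $\omega$, and $\Lambda^A$ the likelihood ratio for $U(\cdot\mid A)$.

Fix $(t,\tau)$. Given $\omega$, the vector $(X,Y_t,W_\tau)$ is Gaussian, with a covariance of bounded operator norm. The squared gradient of $\log\Lambda^A$ in this vector is at most $n$ times the posterior mean of $1+2|\mu|^2$. By the Gaussian Poincaré inequality, $G_{t,\tau}(\omega)=\mathbb E[\log\Lambda^A_{t,\tau}\mid\omega]$ satisfies
$$\mathbb E_U|\log\Lambda^A_{t,\tau}-G_{t,\tau}|=O(\sqrt n).\tag{8}$$
For a constant message and $\omega=y$, sign symmetry makes $G_{t,\tau}$ constant. So $U$ is regular.

Enumerate the rational pairs. Split each $A$ into cells $E$ according to the integers $\lfloor G_{t,\tau}/\sqrt n\rfloor$ for the first $K$ pairs. We have $\mathbb E|G_{t,\tau}|=O(n)$, because $\mathbb E\log\Lambda^A=O(n)$ and $\mathbb E(1/\Lambda^A)=1$. Each integer therefore has entropy $O(\log n)$, and for fixed $K$,
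$$\mathbb E_U\log\frac{U(A)}{U(E)}=O(\log n).$$
For $P=U(\cdot\mid E)$, we have $\Lambda^P\le\Lambda^A\,U(A)/U(E)$ and $\mathbb E_P[\Lambda^A/\Lambda^P]=1$. Hence
$$\mathbb E_P|\log\Lambda^P-\log\Lambda^A|\le1+\log\frac{U(A)}{U(E)}.$$
Finally, $\mathbb E_U(-\log U(A)-nR)_+\le\mathbb E_U[e^{-nR}/U(A)]\le1$.

Define the *defect* of a cell as the sum of

- $\frac1n(-\log U(E)-nR)_+$;
- $\mathbb E_P\big||\mu|^2-\lambda\big|+\mathbb E_P\big|p\sum_k\mu_k^4-3\lambda^2\big|$;
- $\frac1n\mathbb E_P|\log\Lambda^P-\mathbb E_P\log\Lambda^P|+\frac1n\mathbb E_P|\log\Lambda^U-\mathbb E_U\log\Lambda^U|$, for each of the $K$ pairs.

By the bounds above, its $U$-average tends to zero. This remains true if $K\to\infty$ slowly enough. Cells of defect $o(1)$ then have total probability $1-o(1)$, so one of them has conditional risk at most $\rho_n'+o(1)$. The message is constant on that cell. ∎

From now on, $\langle\cdot\rangle$ is the posterior at $(t,\tau)$. Set $q_{u,n}=\mathbb E|\langle\mu\rangle|^2$ and $q_{v,n}=\frac1n\mathbb E|\langle y\rangle|^2$. Both are nondecreasing in $t$ and in $\tau$. Itô's formula gives
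$$\begin{aligned}\log\Lambda_{t+\eta,\tau}-\log\Lambda_{t,\tau}&=\tfrac12\int_t^{t+\eta}|\langle y\rangle|^2\,dt'+N,\\ \log\Lambda_{t,\tau+\eta}-\log\Lambda_{t,\tau}&=\tfrac n2\int_\tau^{\tau+\eta}|\langle\mu\rangle|^2\,d\tau'+N',\end{aligned}\tag{9}$$
where $N,N'$ are centered with variance $O(n\eta)$.

**Lemma 4.** *Let $P$ be regular. Along a subsequence, for almost every $(t,\tau)$, the sequences $q_{u,n},q_{v,n}$ have limits $q_u,q_v$, and two posterior draws satisfy $\mu\cdot\mu'\to q_u$ and $y\cdot y'/n\to q_v$ in probability.*

*Proof.* The standard identities
$$\partial_\tau q_{u,n}=n\,\mathbb E\|\operatorname{Cov}\mu\|_F^2,\qquad\partial_tq_{v,n}=n\,\mathbb E\|\operatorname{Cov}(y/\sqrt n)\|_F^2$$
show that both expectations have integral $O(1/n)$ over $[0,T]^2$. Moreover,
$$\big\langle(\mu\cdot\mu'-|\langle\mu\rangle|^2)^2\big\rangle\le\|\operatorname{Cov}\mu\|_F^2+2|\langle\mu\rangle|^2\|\operatorname{Cov}\mu\|_F,$$
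and likewise for $y/\sqrt n$. It remains to prove concentration of $|\langle\mu\rangle|^2$ and $|\langle y\rangle|^2/n$.

Tile $[0,T]^2$ by squares of rational side $\eta$. For one square, let $\Delta$ be the increase of $q_{u,n}+q_{v,n}$ along its diagonal. By orthogonality of conditional expectations, the two random variables vary by $O(\sqrt\Delta)$ in $L^1$ over the square. By (9) and regularity, the average of each along one edge is within $o(1)$ of a constant. Their mean absolute deviations are thus $O(\sqrt\Delta)+o(1)$ on the square.

Telescoping along diagonals gives $\sum\Delta=O(T/\eta)$. By Cauchy–Schwarz, the deviations have integral $O(T^{3/2}\sqrt\eta)+o(1)$, and $\eta$ is arbitrary. Since bounded monotone functions are precompact in $L^1_{\rm loc}$, a diagonal extraction concludes. ∎

### D. The lower bound in Theorem 1

Take schemes whose risks tend to $\liminf\rho_n(R)$ along a subsequence. Let $P$ be given by Lemma 3, and apply Lemma 4 to $P$ and to $U$. Choose arbitrarily small $t_0,\tau_0>0$ such that its conclusion for $P$ holds at $(t_0,\tau_0)$, and at $(t_0,\tau)$ for almost every $\tau$. We consider only such $\tau$, and write $q_u(\tau),q_v(\tau)$ for the limits.

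*Step 1: removing a sample.* Let $\varepsilon_i$ be the conditional mean of $y_i$ given $Y_{t_0}$, $W_{\tau_0}$ and all columns of $X$ except the $i$-th. Along a further subsequence, the law of $|\varepsilon_i|$ for a uniform index $i$ converges to some $\nu$.

Apply Lemma 2 with $S=y_i$ and $w=\mu$, the random index being part of $\mathcal D$. Reducing the other data from level $\tau$ to level $\tau_0$ can only increase the MMSE. Therefore
$$q_v(\tau)\ge F_\nu(q_u(\tau))\quad\text{for }\tau\ge\tau_0,\text{ with equality at }\tau_0.\tag{10}$$
Lemma 2 also gives the minimal error probabilities at $(t_0,\tau_0)$, for $y_i$ and for a new point. By item 3 of Lemma 3,
$$\liminf\rho_n(R)\ge\alpha\,\mathcal Q\big(\sqrt{q_u(\tau_0)}\big)+(1-\alpha)D_\nu(q_u(\tau_0)).\tag{11}$$

*Step 2: removing a feature.* Apply Lemma 2 to a uniform row $k$ of $X$, with $S=\sqrt p\,\mu_k$ and $w=y/\sqrt p$. Then $\lambda-q_u(\tau)$ is the limiting MMSE of $S$ given the other data and a Gaussian channel of SNR $cq_v(\tau)$.

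Compared with level $\tau_0$, these observations contain an additional independent Gaussian channel on $S$, of limiting SNR $c[q_v(\tau)-q_v(\tau_0)+\tau-\tau_0]$. By a linear correction, an additional channel of SNR $\Delta$ turns a mean square error $e$ into at most
$$e/(1+\Delta e).\tag{12}$$
Set $r=V(q_u(\tau_0))-q_v(\tau_0)$. By the definition of $V$,
$$V(q_u(\tau))\ge q_v(\tau)+r+\tau-\tau_0.$$
Applying (12) to the zero estimator shows that $r\ge\tau_0$. With (10) and Lemma 1(b), we obtain
$$q_u(\tau)\ge q(\nu,r+\tau-\tau_0)\quad\text{for }\tau\ge\tau_0,\text{ with equality at }\tau_0.\tag{13}$$
If $r=\infty$, the inequality holds with every finite number in place of $r$. For an annotator, $\mu$ remains Gaussian and independent of $y$ under $P$. The MMSE is then exactly $(1/\lambda+c\tau+cq_v)^{-1}$, so $r=\tau_0$.

*Step 3: the reference prior.* Under $U$, the same two applications of Lemma 2 give $q_v=F(q_u+t)$ and $V(q_u)=q_v+\tau$. As $F'\le1$, it follows that $q_u\le q(\delta_0,\tau+t)$. By monotonicity in $t$,
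$$\limsup q^U_{u,n}(0,\tau)\le q(\delta_0,\tau)\quad\text{for almost every }\tau.\tag{14}$$

*Step 4: counting information.* The chain rule for relative entropy gives
$$-\log U(E)=\mathrm{KL}(P_{\mu,X}\|U_{\mu,X})+\mathbb E_P\,\mathrm{KL}(P_{y|\mu,X}\|U_{y|\mu,X}).\tag{15}$$
For an integer $T$, data processing bounds the first term below by
$$\mathrm{KL}(P_{X,W_T}\|U_{X,W_T})-\mathrm{KL}(P_X\|U_X)=\frac n2\int_0^T\big[q^P_{u,n}-q^U_{u,n}\big](0,\tau)\,d\tau+o(n).$$
The equality follows from (9) and item 2 of Lemma 3. Taking expectations in (9) around the rectangle $[0,t_0]\times[0,T]$ gives
$$\int_0^Tq^P_{u,n}(0,\tau)\,d\tau\ge\int_0^Tq^P_{u,n}(t_0,\tau)\,d\tau-t_0.$$
By (13) and (14), the first term of (15) is thus at least
$$\frac n2\Big(\int_0^T\big[q(\nu,r+\tau)-q(\delta_0,\tau)\big]d\tau-t_0-\lambda\tau_0\Big)-o(n).$$

Let $\ell(h)=\log(1+e^{-2h})$, and let $x_i$ be the $i$-th column of $X$. The second term of (15) equals
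$$\sum_i\mathbb E_P\,\ell(y_i\,\mu\cdot x_i)-H_P(y\mid\mu,X).$$
Here $y_i\,\mu\cdot x_i=|\mu|^2+|\mu|g_i$, where $g_i$ is standard Gaussian and independent of $(\mu,y,\varepsilon_i)$. Since $\ell$ is Lipschitz, the sum is $nH_0(\lambda)+o(n)$.

Revealing $Y_{t_0}$ lowers the entropy by at most $nt_0/2$, and $W_{\tau_0}$ adds nothing given $\mu$. Subadditivity and the cross-entropy bound then give
$$\begin{aligned}H_P(y\mid\mu,X)&\le\frac{nt_0}2+\sum_i\mathbb E_P\,\ell\big(y_i(\operatorname{artanh}\varepsilon_i+\mu\cdot x_i)\big)\\&=\frac{nt_0}2+nH_\nu(\lambda)+o(n).\end{aligned}$$

Insert these bounds in (15), and let $n$ and then $T$ tend to infinity. By (5) and item 1 of Lemma 3,
$$J(\nu,r)\le R+t_0+\lambda\tau_0/2.$$
In particular $r$ is finite, and bounded as $t_0,\tau_0\to0$. Any limit point of $(\nu,r)$ is admissible in (3). The lower bound follows from (11), (13) and continuity. ∎

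### E. The upper bound in Theorem 1

We use three published results.

**Coding labels** ([7]; [17, Ch. 11]). Let $u$ be a finite-valued noisy version of a uniform sign $S$. Fix $s\ge0$ and a rate above $I(S;u\mid\sqrt sS+g)$. For blocks of $N\to\infty$ i.i.d. signs, there are a quantizer $u^N(S^N)$ and a message of that rate such that

- the joint type of $(S^N,u^N)$ converges in probability to the law of $(S,u)$;
- $u^N$ is recovered from the message and $\sqrt sS^N+g^N$ with probability tending to one.

The finite alphabet statement applies after a fine quantization of the Gaussian output. For an uncertain label with confidence law $\nu$, the rate threshold is $(H_0-H_\nu)(s)$.

**Coding Gaussians** [8]. For an i.i.d. Gaussian source with jointly Gaussian side information at the decoder and conditional variance $\sigma^2$, any mean square error above $d\le\sigma^2$ is achievable at any rate above $\frac12\log(\sigma^2/d)$.

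**State evolution** [18, Thm. 1]. Split $y$ and $\tilde\mu=\sqrt p\,\mu$ into bags of fixed size, discarding the bounded remainders. Encode the bags of each vector separately, with a fixed encoder. Let $f_k,g_k$ act bag by bag through fixed Lipschitz maps, which may depend on the message of the bag. Starting from $h^0=0$ and $g_{-1}=0$, iterate
$$w^k=\frac{Xf_k(h^k)}{\sqrt p}-b_k\,g_{k-1}(w^{k-1}),\qquad h^{k+1}=\frac{X^\top g_k(w^k)}{\sqrt p}-d_k\,f_k(h^k).$$
The associated Gaussian model, with standard Gaussian vectors $\xi,\xi'$, is
$$\bar w^k=cA_k\tilde\mu+\sqrt{cB_k}\,\xi,\qquad\bar h^{k+1}=A_k'y+\sqrt{B_k'}\,\xi'.$$
Here $A_k,B_k,A'_k,B'_k$ are the expectations per coordinate of $y\cdot f_k$, $|f_k|^2$, $\tilde\mu\cdot g_k$, $|g_k|^2$ in that model. The constants $b_k,d_k$ are the expected divergences of $f_k,g_k$, divided by $p$. If $B_k,B'_k>0$, the empirical laws of the bags of $(y,h^k)$ and $(\tilde\mu,w^k)$ converge in probability, with their second moments, to those of the model.

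The theorem in [18] concerns a pure noise matrix, and the reduction to it is the usual one (see [19]). Condition on $(\mu,y)$. In the rank-one terms, replace $y\cdot f_k/p$ by $cA_k$ and $\tilde\mu\cdot g_k/p$ by $A_k'$. The theorem applies to this modified iteration and shows that the replaced scalars converge to these values. As $\|Z\|=O(\sqrt p)$ with high probability, the two iterations differ by $o(\sqrt p)$, by induction on $k$.

Let $1-\tilde F(s)$ be the MMSE per label given the message and a Gaussian channel of SNR $s$. Let $\lambda-\tilde\kappa(u)$ be the MMSE per coordinate of $\tilde\mu$ given the message and SNR $cu$. Choose $f_k,g_k$ as Lipschitz $L^2$ approximations of the posterior means. For any fixed number of steps, the SNRs of $\bar h^k$ then follow
$$s_0=0,\qquad s_{k+1}=\tilde\kappa(\tilde F(s_k))\tag{16}$$
with arbitrary precision, provided $\tilde F(0)>0$.

The classifier $\operatorname{sign}(g_k(w^k)\cdot x)$ has error arbitrarily close to $\mathcal Q(\sqrt{s_{k+1}})$. Randomly rounding a Lipschitz function of $h^{k+1}$ approaches the optimal label error given the message and SNR $s_{k+1}$. All this takes $O(np)$ operations.

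*Construction of the message.* By (5), moving $(\nu,r)$ toward $(\delta_0,0)$ strictly lowers a positive cost. By continuity, we may thus assume that $J(\nu,r)<R$ and that $\nu\neq\delta_0$ has finite support. For $\gamma\in(0,2]$, set
$$F^\gamma=F+\min(\gamma,1)(F_\nu-F),\qquad\kappa^\gamma(u)=\kappa(u)+(\gamma-1)_+\big[\kappa(u+r)-\kappa(u)\big].$$
The map $F^\gamma\circ\kappa^\gamma$ is positive at $0$, and its ratio to $u$ decreases strictly. It has a unique fixed point $v_\gamma$, nondecreasing in $\gamma$, and lies above the diagonal on $[0,v_\gamma)$. Note that $\kappa(v_2+r)=q(\nu,r)$.

Fix a large $L$, and put $u_1=0$ and $u_{l+1}=(1-1/L)v_{l/L}$. Each bag consists of $L$ groups of size $N$.

- In a bag of labels, group $l\in\{1,\dots,L\}$ is coded with confidence law $\nu$, for side information of SNR $\kappa(u_l)$.
- In a bag of coordinates, group $l\in\{L+1,\dots,2L\}$ is coded for SNR $cu_l$ and target error $\lambda-\kappa(u_l+r)$. If $r=0$, nothing is sent about $\mu$.

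A label group can still be decoded at any larger SNR. By (12), a coordinate group has error at most $\lambda-\kappa(u+r)+\delta$ at every SNR $cu\ge cu_l$. So, for any $\delta>0$, large $N$, $u\ge u_l$ and $s\ge\kappa(u_l)$,
$$\tilde\kappa(u)\ge\max\{\kappa(u),\,\kappa^{l/L}(u)-\delta\},\qquad\tilde F(s)\ge F^{l/L}(s)-\delta.$$
For small $\delta$, this gives $\tilde F(0)>0$ and a positive lower bound for $\tilde F(\tilde\kappa(u))-u$ on each $[u_l,u_{l+1}]$.

In (16), $\tilde F(s_k)$ therefore exceeds $(1-1/L)v_2$ after finitely many steps. At the next step, all label groups can be decoded and the SNR is at least $\kappa((1-1/L)v_2+r)-\delta$. Up to an arbitrarily small error, the risk is at most the objective in (3).

*Rate.* The threshold of a coordinate group is $\frac c2\int_{u_l}^\infty[\kappa(u+r)-\kappa(u)]\,du$ per coordinate. As $L\to\infty$, the total threshold per sample tends to
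$$\frac12\int_0^1\!\!\int_{\kappa(v_\gamma)}^\infty(F_\nu-F)\,ds\,d\gamma+\frac12\int_1^2\!\!\int_{v_\gamma}^\infty\big[\kappa(u+r)-\kappa(u)\big]du\,d\gamma.$$
Replace $\gamma$ by $u=F^\gamma(s)$ in the first integral and by $s=\kappa^\gamma(u)$ in the second. They become the areas of
$$\{F(s)\le u\le\min(F_\nu(s),V(s))\}\quad\text{and}\quad\{s<\lambda,\ \max(F_\nu(s),V(s)-r)\le u\le V(s)\}.$$
By (4) and (5), these areas are $2J(\nu,0)$ and $2J(\nu,r)-2J(\nu,0)$. The limiting rate is $J(\nu,r)<R$, which proves Theorem 1. ∎

### F. Proof of Theorem 2

For $\alpha=1$, problem (3) amounts to maximizing $q$. For an annotator, $\delta_1$ is the only law reaching $\kappa(1)$. This settles the case $R\ge R_c$, which we now exclude.

Let $(\nu,r)$ be optimal, with overlap $q$. A small positive confidence is affordable, so $q>q_0$. No admissible pair has this overlap and a cost below $R$. Otherwise, slightly increasing $r$ (teacher) or the mass of $\nu$ at $1$ (annotator) would improve it.

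Thus $J(\nu,r)=R$, and $(\nu,r)$ minimizes (2) under the constraint $F_\nu(q)+r=V(q)$. At fixed $r$, this means maximizing $H_\nu(q)$ with $F_\nu(q)$ given. Lemma 1(c) and Jensen's inequality force $\nu=\delta_\varepsilon$. By (4), $J(\delta_\varepsilon,0)$ is strictly increasing, which proves item 1.

For item 2, let $T=\tanh(s+\sqrt sg)$. Adding a label of confidence $\varepsilon$ turns a posterior mean $T$ into $(T\pm\varepsilon)/(1\pm\varepsilon T)$, with probability $(1\pm\varepsilon T)/2$. Hence, by dominated convergence as $\varepsilon\to0$,
$$F_\varepsilon-F=\varepsilon^2\,\mathbb E\frac{(1-T^2)^2}{1-\varepsilon^2T^2}\sim\varepsilon^2F',\qquad H_0-H_\varepsilon\sim\frac{\varepsilon^2}2(1-F).\tag{17}$$
Eliminating $r$, the teacher minimizes
$$-H_\varepsilon(q)-\tfrac12(\lambda-q)F_\varepsilon(q)\tag{18}$$
over $F_\varepsilon(q)\in[F(q),\min(1,V(q))]$. This interval is nontrivial because $q>q_0$. The function is strictly convex in $F_\varepsilon(q)$, and its slope at the left endpoint is $\frac12[\Theta(q)-(\lambda-q)]$. The criterion follows.

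Finally, (7) gives $\Theta(s)=\mathbb E\operatorname{sech}(\sqrt sg)/\mathbb E\operatorname{sech}^3(\sqrt sg)\ge1$. A weight that decreases in $|h|$ can only raise the mean of $\operatorname{sech}^2h$ under the density proportional to $\operatorname{sech}h$. So $\Theta\le\int\operatorname{sech}/\int\operatorname{sech}^3=2$. ∎

## V. Applications

Theorem 1 bounds every protocol whose questions do not depend on the features. For instance, $m$ yes/no questions about the labels have rate $\frac mn\log2$, even when each depends on earlier answers. Class proportions in disjoint bags of size $k$ have rate $\frac1k\log(k+1)$.

From now on $\alpha=1$. Labeling a fraction $\eta$ of the points uses $\eta n$ bits and corresponds to $\nu_\eta=\eta\delta_1+(1-\eta)\delta_0$ in (1). For $0<R<R_c$, let $\eta(R)$ be the fraction that matches the optimal annotator. One optimal bit is then worth $\eta(R)\log2/R$ exact labels.

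**Corollary 1.** *One has*
$$\frac{\eta(R)\log2}R\ge e^{q_0/2},\qquad\lim_{R\to0}\frac{\eta(R)\log2}R=\frac{2\log2\;F'(q_0)}{(1-F(q_0))^2}\ge2\log2.$$

*Proof.* Section IV-F and (4) give $R\le J(\nu_\eta,0)\le\eta H_0(q_0)$. By (7), $1-F(q_0+s)\le e^{-q_0/2}(1-F(s))$, so $H_0(q_0)\le e^{-q_0/2}\log2$.

As $R\to0$, we have $\varepsilon\to0$ and $q\to q_0$. By (4) and (17),
$$R\sim\frac{\varepsilon^2}2(1-F(q_0)),\qquad\eta=\frac{F_\varepsilon(q)-F(q)}{1-F(q)}\sim\frac{\varepsilon^2F'(q_0)}{1-F(q_0)}.$$
Lastly, $F'=\mathbb E(1-T^2)^2\ge(1-F)^2$. ∎

In [1], the usefulness of unlabeled data is a function of the Bayes risk alone. The same holds for the value of the first bits of supervision, which grows exponentially with the unsupervised overlap.

**Corollary 2.** *If $\lambda-q_0>\Theta(q_0)$, then for all small enough $R$ the teacher and the annotator have the same limiting risk. If $\lambda\le1$, the optimal teacher sends no labels at any rate. When $\lambda^2c\le1$, the first condition reads $\lambda>1$.*

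*Proof.* Assume $\lambda-q_0>\Theta(q_0)$. By (17), for a small $\varepsilon_1>0$, the function (18) at $q_0$ is smaller at $2\varepsilon_1$ than at $\varepsilon_1$. This persists for $q$ near $q_0$. By convexity, (18) is then decreasing for $\varepsilon\le\varepsilon_1$.

As $R\to0$, (2) forces $q\to q_0$, so eventually $V(q)<F_{\varepsilon_1}(q)$. The minimum is then at $F_\varepsilon(q)=V(q)$, that is, at $r=0$.

The second claim follows from Theorem 2 and $\Theta\ge1$. If $\lambda^2c\le1$, then $V'(0)\ge F'(0)$, so $q_0=0$ and $\Theta(q_0)=1$. ∎

In the first case, knowing the true classifier is of no use to the supervisor. A bit that helps the learner sort its own data is worth more than a bit that describes $\mu$.

## VI. Concluding remarks

Uncertain labels were introduced in [1] to model imperfect supervision. Under an information budget they are the optimal form of annotation, and for new data the uncertainty should be spread evenly over the samples.

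The bound requires that the supervisor does not see the features, so it does not cover active learning. Also, the bags of Section IV-E grow as the bound is approached, and the constant in the running time grows with them. The exact bound for feature-dependent questions, and practical codes for the present one, are left open.
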